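# Total variation by architecture: Deep priors beyond linear regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The published convergence rates for the deep image prior (DIP) come from comparisons with linear regularization methods, and therefore do not explain its ability to recover edges. We study generators whose last block consists of a convolution, a ReLU, a channel normalization and a linear output layer. This block may follow a backbone of any fixed depth, and all weights are trained by gradient flow on the least squares loss. We prove that, for small initial gains and polynomially many channels, early stopping acts as total variation regularization for every bounded linear forward operator. With the discrepancy principle, the error obeys the optimal bound for images of bounded variation, up to an arbitrarily small power of the noise level. Consequently, DIP outperforms every linear method by a power of the noise level in tomography, deblurring and denoising.

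## 1 Introduction

The deep image prior (DIP) of Ulyanov, Vedaldi and Lempitsky [1] reconstructs an image from one measurement, without a training set. Given a linear operator $A$ and data $y^\delta\approx Ax^\dagger$, one draws a random input $z$ for a network $\varphi_\Theta$, applies gradient descent to

$$\mathcal L(\Theta)=\tfrac12\|A\varphi_\Theta(z)-y^\delta\|^2, \tag{1.1}$$

and stops early. The output $\hat x=\varphi_\Theta(z)$ is the reconstruction. Since (1.1) contains no penalty, all regularization is due to the architecture and the training.

Dittmer, Kluth, Maass and Otero Baguer [2] proposed to understand this effect through Tikhonov functionals. Their analytic model with a quadratic penalty leads to an order optimal spectral filter. They observed smaller errors than for Tikhonov regularization, but could prove an advantage only when $x^\dagger$ is a singular function of $A$. Their work raises two questions:

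1. Which penalty does the training of a nonlinear convolutional network impose?
2. Is the resulting method provably better than linear regularization on a realistic class of images?

We answer both for generators that end in a normalized ReLU layer. The penalty is the total variation, up to losses that we quantify. For every $\kappa>0$ and small noise level $\delta$, the discrepancy principle yields

$$\|\hat x-x^\dagger\|_{BV}\le\delta^{-\kappa},\qquad \|A(\hat x-x^\dagger)\|\le\delta^{1-\kappa}. \tag{1.2}$$

One draw of $z$ works, with high probability, for all operators of norm at most one and all images in a bounded subset of $BV\cap L^\infty$. No source condition, spectral alignment or closeness of the initial output to $x^\dagger$ is needed. For the Radon transform, (1.2) gives the $L^{3/2}$ error $\delta^{2/3-\kappa}$. No method can improve the exponent $2/3$, and no linear method can do better than $4/7$.

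Section 2 reviews related work, and Section 3 describes the architecture. Section 4 states the results, of which Theorems 4.1 and 4.2 are the main ones. Section 5 discusses their limits. Standard tools are collected in Appendix I and the proofs in Appendix II.

## 2 Deep priors and related research

### 2.1 Regularization theory for deep priors

Arndt [3] showed that the analytic deep prior of [2] is equivalent to an Ivanov method. For a quadratic penalty, its solutions are Tikhonov solutions with a data-dependent parameter. Zhu, Wang and Zhang [4] prove convergence for global minimizers over growing classes of deep networks. These results do not concern the training dynamics.

Heckel and Soltanolkotabi [5] analyzed gradient descent for the generator $\operatorname{ReLU}(UC)v$, where $U$ is a fixed convolution, $v$ is fixed and $C$ is trained. The closest result to ours is due to Jahn and Jin [6]. For this generator they prove that the discrepancy principle attains optimal rates under Hölder source conditions. They work in finite dimensions, take a width polynomial in $1/\delta$, and assume that $A^*A$ shares its eigenvectors with the tangent kernel. Buskulic, Fadili and Quéau [7] give finite-dimensional recovery guarantees for more general losses and forward maps.

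These analyses keep the Jacobian of the network close to its initial value, and the rates in [6] are those of Landweber's method. We restore two elements of the deep decoder [8] that the model in [5, 6] omits: channel normalization with trainable gains, and trainable output weights. Total variation [9] has been added to (1.1) as an explicit penalty, for example in [10]. To our knowledge it has not previously been derived from the unpenalized training.

### 2.2 Implicit bias and spatial adaptivity

The suboptimality of linear methods for spatially inhomogeneous functions is classical; see [11], and [12, 13] for total variation denoising. Our lower bounds use the usual arguments of this literature. Neural networks overcome this barrier in regression when they are global minimizers of a constrained or penalized risk [14, 15].

Several ideas in our proofs have predecessors. Products of weights with small initial values are known to induce an $\ell^1$ bias [16, 17], and the hyperbolic formulas below appear in that theory. Chizat [18] compares moving features with a fixed dictionary, for a penalized problem with slowly updated positions. Sampling from an integral representation goes back to Maurey and Barron [19]. Near-maximal points of Brownian motion were counted in [20], and our decomposition of a Gaussian field is a form of local nondeterminism [21].

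The main new step is geometric. We show that normalized ReLU channels generate the total variation, and that this remains true when training changes the channels.

## 3 The architecture and its interpretation

Images are real functions on the torus $\mathbb T=\mathbb R^2/\mathbb Z^2$. We put $X=L^2(\mathbb T)$ and $\|x\|_{BV}=\|x\|_1+\operatorname{TV}(x)$. Norms without a subscript are Hilbert space or operator norms. The operator $A$ maps $X$ into a Hilbert space $Y$ and is scaled so that $\|A\|\le1$.

### 3.1 Generators with channel normalization

Fix $\nu\in(1,2)$ and a convolution operator $U$ whose real, even Fourier multiplier satisfies

$$c_U(1+|\xi|)^{-1-\nu}\le\hat U(\xi)\le(1+|\xi|)^{-1-\nu},\qquad\xi\in\mathbb Z^2,$$

with $c_U>0$. Thus $U:X\to H^{1+\nu}$ is an isomorphism. The input $z=(z_1,\dots,z_k)$ consists of independent Gaussian white noises, so the $f_j=Uz_j$ are stationary Gaussian fields. Fix also $L\ge1$, $C_F\ge1$ and $D\ge12+L$.

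**Definition 3.1.** A *normalized generator* is a network

$$\varphi_\Theta(z)=\sum_{j=1}^k v_j\gamma_j\,\Phi\big(Uz_j+UF_j(W)\big),\qquad \Phi(g)=\frac{g_+}{\sqrt{\|g_+\|^2+\varepsilon^2}}, \tag{3.1}$$

where $g_+=\max(g,0)$. Its parameters $\Theta=(v,\gamma,W)$ are the output weights, the gains and the backbone weights. They are initialized by $v_j=0$, $\gamma_j=\gamma_0>0$ and $W=W_0$.

The *backbone* $F$ is either the identity on $X^k$, with $W_0=0$, or any $C^1$ map from a Euclidean space to $X^k$ such that

$$\|F(W)\|\le C_F(1+\|W-W_0\|)^L. \tag{3.2}$$

The generator has *resolution* $N$, a power of two, if

$$\varepsilon=N^{-3},\qquad N^{12+L}\le k\le\gamma_0^{-2}\le N^D. \tag{3.3}$$

For $F(W)=W$, this is the function space version of the generator of [5, 6], with $C=z+W$ and with the two restored elements. The normalization is that of [8] without centering and shift.

Condition (3.2) also covers convolutional networks with $L$ layers and Lipschitz $C^1$ activations that vanish at zero. It suffices that the input is bounded, the initial biases vanish, and the input norm, filter sizes and initial operator norms are bounded independently of $N$. The noise $z$ then enters the last block through a skip connection.

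### 3.2 Training

We train all parameters at the same rate by the gradient flow

$$\dot\Theta_t=-\nabla\mathcal L(\Theta_t),\qquad x_t=\varphi_{\Theta_t}(z). \tag{3.4}$$

The ReLU causes no difficulty here.

**Lemma 3.1.** *Almost surely, for all backbones, operators and data, $\mathcal L$ is continuously differentiable and (3.4) has a solution on $[0,\infty)$. For every solution, $t\mapsto x_t$ is continuous in $BV$.*

Our estimates hold for every solution, so uniqueness is not needed.

### 3.3 Why total variation appears

The following picture motivates the analysis. If the maximum of $f_j$ is barely positive, the ReLU leaves only a small cap. After normalization, a round cap of radius $\rho$ has height about $1/\rho$. In two dimensions its total variation is then of order one, whatever the value of $\rho$. A wide network contains caps at all positions and scales, and the products $v_j\gamma_j$ favor combinations with small $\ell^1$ norm.

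The difficulty is that an elongated or fragmented cap has a much larger total variation, and training could create such caps. We will show that the roughness of $f_j$, expressed by $\nu<2$, prevents this unless the weights move far.

## 4 Deep priors and total variation functionals

Write $\ell=\log N$, and let $\Pi_N$ denote the real trigonometric polynomials of degree at most $N$ in each variable. Constants may depend on $U,L,C_F,D$ and on the parameters fixed in each statement, but not on $N$ or $k$.

### 4.1 Normalized channels

In this subsection $f$ has the law of $f_1$, the number $\kappa>0$ is arbitrary, and $N$ is sufficiently large. We first compare the maxima of $f$ on different squares.

**Lemma 4.1.** *There is $c_0>0$ with the following property. Let $\mathcal S$ be a family of pairwise disjoint closed dyadic squares of side $\rho\in[N^{-4},1/4]$, and let $q$ be a deterministic continuous function on their union. Put $m_Q=\max_Q(f+q)$ and*

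$$Z(h)=\#\{Q\in\mathcal S:\ m_Q\ge\max\nolimits_{Q'\in\mathcal S}m_{Q'}-h\}.$$

*Then, with $\sigma=c_0\rho^\nu$,*

$$\mathbb P\big(Z(\sigma/\ell)>15\ell^2\big)\le2e^{-\ell^2},\qquad \mathbb P\big(Z(\sigma/\ell^2)\ge2\big)\le3/\ell .$$

The next estimate is uniform over all perturbations that training can produce, including those that depend on $f$.

**Lemma 4.2.** *With probability at least $1-e^{-\ell^2/2}$, for all $u\in H^{1+\nu}$ and all $h\ge N^{-3}$, the function $g=f+u$ satisfies*

$$|\{g\ge\max g-h\}|\le N^\kappa(1+\|u\|_{H^{1+\nu}})^2\,h^{2/\nu}.$$

**Lemma 4.3.** *With probability at least $1-e^{-c\ell^2}$,*

$$\|\Phi(f+Uw)\|_{BV}\le N^\kappa(1+\|w\|)^4\qquad\text{for all }w\in X.$$

Conversely, the random channels $\phi_j=\Phi(f_j)$ represent images at an $\ell^1$ cost close to their $BV$ norm.

**Lemma 4.4.** *With probability at least $1-1/(2N)$, every $x\in\Pi_N$ with $\|x\|_{BV}\le1$ can be written as $x=\sum_jb_j\phi_j+e$, where*

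$$\|b\|_{\ell^1}\le N^\kappa,\qquad\|b\|_{\ell^2}\le N^2k^{-1/2},\qquad\|e\|\le N^5k^{-1/2}.$$

### 4.2 Training and Tikhonov functionals

Our first main result compares the network at time $t$ with a total variation functional whose regularization parameter is about $1/t$.

**Theorem 4.1.** *Let $\kappa>0$ and $\theta=1/(2L+1)$. For a normalized generator of sufficiently large resolution $N$, the following holds with probability at least $1-1/N$. For all $A$ with $\|A\|\le1$, all data with $\|y^\delta\|\le\log N$, every solution of (3.4) and all $0<t\le N$,*

$$\|Ax_t-y^\delta\|^2+\frac{N^{-\kappa}}{t}\|x_t\|_{BV}^{\theta}\ \le\ \min_{x\in\Pi_N}\Big\{\|Ax-y^\delta\|^2+\frac{N^\kappa}{t}\|x\|_{BV}\Big\}+\frac1t. \tag{4.1}$$

**Remark 4.1.** The event depends only on $z$, and not on the backbone. The proof does not linearize the network, and individual channels may change substantially. The exponent $\theta$ accounts for this freedom. It does not affect the rates below.

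### 4.3 Early stopping

For a seminorm $|\cdot|$ on $BV$, define

$$\omega(\delta)=\sup\{|x|:\ \|x\|_{BV}\le1,\ \|Ax\|\le\delta\}.$$

Every reconstruction method has worst-case error at least $\omega(\delta)$ on the unit ball of $BV$. Indeed, the data $y^\delta=0$ are compatible with both $x$ and $-x$. Minimizing the $BV$ norm subject to $\|Ax-y^\delta\|\le\delta$ attains this bound up to a factor of two. DIP attains it up to a factor $\delta^{-\kappa}$.

**Theorem 4.2.** *Let $\kappa\in(0,1)$, $\tau>1$ and $R_0\ge1$. Let $\delta$ be sufficiently small, and take a normalized generator with $\delta^{-3}\le N\le\delta^{-D}$. With probability at least $1-1/N$, the following holds simultaneously for all $A$ with $\|A\|\le1$ and all data $y^\delta=Ax^\dagger+\zeta$.*

*Assume $\|x^\dagger\|_{BV}\le R_0$. Assume also that $\|x^\dagger\|_\infty\le R_0$, or that $\|Ax\|\le R_0\|x\|_{4/3}$ for all $x\in X$. Consider either of the following cases.*

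*(a) $\|\zeta\|\le\delta$, and $\hat t$ is the first time at which $\|Ax_t-y^\delta\|\le\tau\delta$.*

*(b) $\|\zeta\|\le R_0$, $\hat t=\delta^{-2+\kappa}$, and*

$$2\langle\zeta,Ax\rangle\le\|Ax\|^2+\delta^2\qquad\text{whenever }\|x\|_{BV}\le1. \tag{4.2}$$

*Then $\hat t\le\delta^{-2-\kappa}$, and $\hat x=x_{\hat t}$ satisfies (1.2). In particular, for every seminorm,*

$$|\hat x-x^\dagger|\le\delta^{-\kappa}\,\omega(\delta). \tag{4.3}$$

**Remark 4.2.** In case (a), the method uses neither $R_0$ nor $\kappa$. Case (b) is intended for random noise, whose norm can be much larger than $\delta$. If one network is drawn for each power of two $N$, the Borel–Cantelli lemma shows that almost surely the conclusions hold for all sufficiently small $\delta$.

### 4.4 Comparison with linear methods

Let $\mathcal K=\{x:\|x\|_{BV}\le1,\ \|x\|_\infty\le1\}$. After scaling, this class contains all bounded images of finite total variation, including images with jumps.

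#### 4.4.1 Tomography and deblurring

Let $\chi$ be a smooth function that equals one on some square; $\chi\equiv1$ is allowed. Suppose that, for some $a>0$,

$$c\|\chi x\|_{H^{-a}}\le\|Ax\|\le C\|\chi x\|_{H^{-a}}. \tag{4.4}$$

One example is the blur $(I-\Delta)^{-a/2}$. Another, with $a=1/2$, is a multiple of the Radon transform of $\chi x$, where $\chi$ is supported in a disc inside the unit square [22, Theorem II.5.1].

**Theorem 4.3.** *Assume (4.4), and let $1<p\le(2+2a)/(1+2a)$ and $\kappa>0$. For small $\delta$, consider the worst case of $\|\chi(\hat x-x^\dagger)\|_p$ over $x^\dagger\in\mathcal K$ and $\|y^\delta-Ax^\dagger\|\le\delta$.*

*(i) For DIP as in Theorem 4.2(a), it is at most $\delta^{1/(1+a)-\kappa}$ with probability at least $1-\delta^3$.*

*(ii) For every method, it is at least $c\,\delta^{1/(1+a)}$.*

*(iii) For every linear method $\hat x=Ty^\delta$, where $T$ may depend on $\delta$, it is at least $c\,\delta^{1/(1+ap)}$.*

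**Remark 4.3.** A data-dependent parameter does not remove this gap for the classical filters. Take $A=(I-\Delta)^{-a/2}$, a multiple $x^\dagger\in\mathcal K$ of the indicator of $\{0<s_1<1/2\}$, and the noise $\delta\cos(2\pi Ms_2)$. Consider any filter that is nondecreasing in the singular value.

If its value at frequency $M$ is at least $1/2$, the error is at least $c\delta M^a$. Otherwise the Hausdorff–Young inequality bounds the error below by $c(\sum_{n\ge M,\ n\text{ odd}}n^{-p'})^{1/p'}\ge cM^{-1/p}$, where $p'$ is the conjugate exponent. The choice $M\asymp\delta^{-p/(1+ap)}$ gives (iii) for all parameter values at once. This covers Tikhonov regularization, Landweber's method with step size at most one, and the Soft TSVD of [2].

#### 4.4.2 Denoising

Let $n$ be a power of two, and let $A$ be the orthogonal projection onto the images that are constant on each pixel of the $n\times n$ grid. Let $\zeta$ have independent standard normal pixel values, independent of $z$.

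**Theorem 4.4.** *Let $\kappa\in(0,1)$, let $n$ be large, and use Theorem 4.2(b) with $\delta=n^{-1/2}\log n$. With probability at least $1-2/n$,*

$$\|A\hat x-Ax^\dagger\|\le n^{-1/2+\kappa}\qquad\text{for all }x^\dagger\in\mathcal K.$$

*Every linear estimator of $Ax^\dagger$ has worst-case root mean square error at least $c\,n^{-1/3}$ on $\mathcal K$.*

Clipping $A\hat x$ to $[-1,1]$ turns the first assertion into a root mean square bound of the same order. The exponent $1/2$ is the minimax exponent for total variation classes [12, 13].

| Problem | Error norm | Lower bound for linear methods | Upper bound for DIP |
|---|---|---|---|
| Radon transform | $L^{3/2}$ | $\delta^{4/7}$ | $\delta^{2/3-\kappa}$ |
| Blur of order one | $L^{4/3}$ | $\delta^{3/7}$ | $\delta^{1/2-\kappa}$ |
| Denoising | $L^2$ | $n^{-1/3}$ | $n^{-1/2+\kappa}$ |

**Table 1.** Orders of the worst-case error on $\mathcal K$.

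## 5 Summary and conclusion

The interpretation of DIP through Tikhonov functionals, proposed in [2], holds in a quantitative form for nonlinear convolutional networks with all weights trained. A final normalized ReLU layer supplies a total variation penalty, and the training time is the inverse of the regularization parameter. This gives nearly optimal error bounds for arbitrary linear operators, and a polynomial advantage over linear methods on images with edges.

The result has limits. We treat gradient flow and give no step size bounds for its discretization. As in [6], the width grows polynomially in $1/\delta$, and our exponent is far too large for practical use. The factor $\delta^{-\kappa}$ makes (4.3) uninformative when $\omega$ decays only logarithmically. Finally, the guarantee comes from the last block. We prove that a deep backbone preserves it, but whether depth yields a further improvement remains open.

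## References

1. Ulyanov, D., Vedaldi, A., Lempitsky, V.: Deep image prior. CVPR (2018)
2. Dittmer, S., Kluth, T., Maass, P., Otero Baguer, D.: Regularization by architecture: A deep prior approach for inverse problems. J. Math. Imaging Vis. 62 (2020)
3. Arndt, C.: Regularization theory of the analytic deep prior approach. Inverse Problems 38 (2022)
4. Zhu, Q., Wang, L., Zhang, Y.: Deep neural network yields regularization for ill-posed inverse problems. arXiv:2606.00517 (2026)
5. Heckel, R., Soltanolkotabi, M.: Denoising and regularization via exploiting the structural bias of convolutional generators. ICLR (2020)
6. Jahn, T., Jin, B.: Early stopping of untrained convolutional neural networks. arXiv:2402.04610 (2024)
7. Buskulic, N., Fadili, J., Quéau, Y.: Convergence and recovery guarantees of unsupervised neural networks for inverse problems. J. Math. Imaging Vis. 66 (2024)
8. Heckel, R., Hand, P.: Deep decoder: Concise image representations from untrained non-convolutional networks. ICLR (2019)
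9. Rudin, L., Osher, S., Fatemi, E.: Nonlinear total variation based noise removal algorithms. Physica D 60 (1992)
10. Liu, J., Sun, Y., Xu, X., Kamilov, U.: Image restoration using total variation regularized deep image prior. ICASSP (2019)
11. Donoho, D.: Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. Appl. Comput. Harmon. Anal. 2 (1995)
12. Sadhanala, V., Wang, Y.-X., Tibshirani, R.: Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers. NIPS (2016)
13. Hütter, J.-C., Rigollet, P.: Optimal rates for total variation denoising. COLT (2016)
14. Suzuki, T.: Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: Optimal rate and curse of dimensionality. ICLR (2019)
15. Parhi, R., Nowak, R.: Near-minimax optimal estimation with shallow ReLU neural networks. IEEE Trans. Inf. Theory 69 (2023)
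16. Vaškevičius, T., Kanade, V., Rebeschini, P.: Implicit regularization for optimal sparse recovery. NeurIPS (2019)
17. Woodworth, B., et al.: Kernel and rich regimes in overparametrized models. COLT (2020)
18. Chizat, L.: Sparse optimization on measures with over-parameterized gradient descent. Math. Program. 194 (2022)
19. Barron, A.: Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory 39 (1993)
20. Grill, J.-B., Valko, M., Munos, R.: Optimistic optimization of a Brownian. NeurIPS (2018)
21. Pitt, L.: Local times for Gaussian vector fields. Indiana Univ. Math. J. 27 (1978)
22. Natterer, F.: The Mathematics of Computerized Tomography. Teubner and Wiley (1986)
23. DeVore, R., Lorentz, G.: Constructive Approximation. Springer (1993)
24. Dupont, T., Scott, R.: Polynomial approximation of functions in Sobolev spaces. Math. Comp. 34 (1980)
25. Bogachev, V.: Gaussian Measures. AMS (1998)
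26. Deimling, K.: Ordinary Differential Equations in Banach Spaces. Springer (1977)

## Appendix I: A reminder on standard tools

**(T1) Trigonometric approximation** [23]. In two dimensions, $\|x\|\le C\|x\|_{BV}$. Convolution with a tensor product Jackson kernel gives operators $J_M:X\to\Pi_M$ that do not increase the $BV$ norm or any $L^p$ norm, and

$$\|x-J_Mx\|_1\le CM^{-1}\|x\|_{BV}.$$

For $q\in\Pi_M$ we have $\|\partial_iq\|_1\le2\pi M\|q\|_1$ by Bernstein's inequality, and $\|q\|\le(2M+1)\|q\|_1$ by Parseval's identity.

**(T2) Local polynomial approximation** [24]. For a square $P$ of side $\rho\le1/4$, put

$$[u]_P^2=\int_P\int_P\frac{|\nabla^2u(s)-\nabla^2u(s')|^2}{|s-s'|^{2\nu}}\,ds\,ds'.$$

The fractional Bramble–Hilbert lemma, Sobolev embedding and scaling give a polynomial $q$ of degree at most two with $\sup_P|u-q|\le C\rho^\nu[u]_P$. For squares with disjoint interiors, $\sum_P[u]_P^2\le C\|u\|_{H^{1+\nu}}^2$.

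**(T3) Regularity** [25]. For $1<\mu<\nu$, let $\|g\|_{C^\mu}$ be the sum of $\|g\|_\infty$, $\|\nabla g\|_\infty$ and the $(\mu-1)$-Hölder seminorm of $\nabla g$. Then $H^{1+\nu}$ embeds into $C^\mu$. By the theorems of Kolmogorov and Fernique, $f\in C^\mu$ almost surely and $\mathbb P(\|f\|_{C^\mu}>\lambda)\le Ce^{-c\lambda^2}$.

**(T4) Gaussian tails.** The standard normal tail $\Psi$ satisfies $-\Psi'(u)/\Psi(u)\le1+u_+$. Distinguishing $u\le\ell+1$ from $u>\ell+1$, we obtain for $\ell\ge2$, $0<\vartheta\le1$ and all real $u$

$$\Psi(u-\vartheta)\le e^{2\ell\vartheta}\Psi(u)+e^{-\ell^2/2}.$$

**(T5) Caps.** Suppose $\|g\|_{C^\mu}\le G$ and $h=\max g>0$, and put $r=(h/G)^{1/\mu}\le1$. Taylor expansion at a maximum point shows that $g\ge h/2$ on a disc of radius $r/2$. If $g(s)>0$, a step of length $r$ along $\nabla g(s)$ gives $h\ge r|\nabla g(s)|-Gr^\mu$, so $|\nabla g(s)|\le2h/r$. Hence

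$$\|g_+\|_1\ge hr^2/3,\qquad\|g_+\|\ge hr/3,\qquad\operatorname{TV}(g_+)\le\frac{2h}{r}\,|\{g>0\}|.$$

## Appendix II: Proofs

Since $\kappa$ is arbitrary, it suffices to prove Lemmas 4.2–4.4 and Theorem 4.1 for small $\kappa$, with a fixed multiple of $\kappa$ in the exponents.

### *Proof of Lemma 3.1*

Let $\Delta_hg(s)=g(s+he_1)-2g(s)+g(s-he_1)$. The variance of $\Delta_hf(s)$ is

$$16\sum_\xi\hat U(\xi)^2\sin^4(\pi h\xi_1)\ge ch^{2\nu}$$

for small $h$. Thus $\mathbb P(|\Delta_hf(s)|\le h^{1+\nu/2})\le Ch^{1-\nu/2}$. By Borel–Cantelli and Fubini, almost surely $h^{-2}|\Delta_hf|\to\infty$ almost everywhere as $h=2^{-i}\to0$.

Fix such an $f$, let $u\in H^{1+\nu}$, and put $E=\{f+u=0\}$. Since $h^{-2}\Delta_hu$ is bounded in $L^2$, the measure of $\{\Delta_h(f+u)=0\}$ tends to zero. This set contains $E\cap(E+he_1)\cap(E-he_1)$, whose measure tends to $|E|$. Therefore $|E|=0$ for every $u$.

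By dominated convergence, $u\mapsto(f+u)_+$ is continuous from $H^{1+\nu}$ to $W^{1,1}$. It is also $C^1$ as a map into $L^2$, with derivative $w\mapsto1_{\{f+u>0\}}w$. This proves the differentiability and continuity assertions.

The field $\nabla\mathcal L$ maps bounded sets to relatively compact sets. This is clear in finite dimensions, and follows from the compactness of $U$ when $F$ is the identity. Peano's theorem for compact fields [26] gives a solution, which can be continued as long as it remains bounded. The energy identity implies $\|\Theta_t-\Theta_0\|^2\le t\mathcal L(\Theta_0)$, so the solution is global. $\square$

### *Proof of Lemma 4.1*

For $Q\in\mathcal S$, take a translated and rescaled smooth bump $\psi_Q$ that equals one on $Q$ and is supported in the interior of the concentric square of side $2\rho$. These supports are disjoint. Interpolation between $L^2$ and $H^3$ gives

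$$\Big\|\sum_Q\beta_Q\psi_Q\Big\|_{H^{1+\nu}}\le C\rho^{-\nu}\|\beta\|_{\ell^2}.$$

For small $c_0$, the map $V\beta=\sigma U^{-1}\sum_Q\beta_Q\psi_Q$ is therefore a contraction into $X$. White noise has the same law as $(I-VV^*)^{1/2}z'+V\beta$, where $z'$ is white noise and $\beta$ is an independent standard normal vector. So we may write

$$f=f'+\sigma\sum_Q\beta_Q\psi_Q$$

with $f'$ independent of $\beta$. Conditionally on $f'$, the $m_Q$ are independent normal variables with variance $\sigma^2$. We prove both bounds conditionally, using $|\mathcal S|\le N^8$.

For the first bound we may assume $|\mathcal S|>\ell^2$. Choose $u$ with $\sum_Q\mathbb P(m_Q>u)=\ell^2$. Then $\mathbb P(\max_Qm_Q\le u)\le e^{-\ell^2}$. By (T4), the count $Z'=\#\{Q:m_Q>u-\sigma/\ell\}$ has mean at most $e^2\ell^2+1\le8\ell^2$. It is a sum of independent indicators, so

$$\mathbb P(Z'>15\ell^2)\le\exp\big(8(e-1)\ell^2-15\ell^2\big)\le e^{-\ell^2}.$$

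If $\max_Qm_Q>u$, then $Z(\sigma/\ell)\le Z'$. The first bound follows.

For the second, apply (T4) to each $m_Q$, conditionally on the others. The probabilities that $m_Q$ is the largest sum to one. Hence

$$\mathbb EZ(\sigma/\ell^2)\le e^{2/\ell}+N^8e^{-\ell^2/2}\le1+3/\ell.$$

For a nonempty family $Z\ge1$, and so $\mathbb P(Z\ge2)\le\mathbb EZ-1$. $\square$

### *Proof of Lemma 4.2*

Put $R=1+\|u\|_{H^{1+\nu}}$. We may assume $R\le N^3$, since otherwise the claimed bound exceeds one. Choose a power of two $K$ with $N^{\kappa/10}/2<K\le N^{\kappa/10}$, and set

$$\rho_i=K^{-i},\qquad h_i=\frac{c_0\rho_i^\nu}{5\ell}.$$

Let $I$ be the first index with $h_I<N^{-3}$. Then $I\le C$ and $\rho_I\ge N^{-4}$. Generation $i$ consists of the closed dyadic squares of side $\rho_i$. Each has $K^2$ children.

*An event that does not depend on $u$.* For each square $P$ of generation $1\le i<I$, consider the polynomials of degree at most two that are bounded by $N^4$ on $P$. They form a ball in a six-dimensional space. Fix an $h_{i+1}$-net $\mathcal N_P$ of this ball in the supremum norm, with at most $N^C$ elements.

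The children of $P$ split by parity into four families of disjoint squares. By Lemma 4.1 and a union bound, the following has probability at least $1-e^{-\ell^2/2}$: for every such $P$ and every $q\in\mathcal N_P$, at most $60\ell^2$ children $Q$ satisfy

$$\max_Q(f+q)\ge\max_P(f+q)-5h_{i+1}. \tag{A.1}$$

We work on this event.

*Counting squares.* Call a square $Q$ of generation $i$ *high* if $\max_Qg\ge\max g-h_i$, and let $n_i$ be the number of high squares. The parent of a high square is high. Also $n_0=1$ and $n_1\le K^2$.

Call a square $P$ of generation $1\le i<I$ *regular* if $u$ is within $h_{i+1}$ of a polynomial of degree at most two on $P$. By (T2), the number of irregular squares in this generation is at most

$$CR^2\rho_i^{2\nu}h_{i+1}^{-2}\le CR^2\ell^2K^4.$$

On a regular square $P$, there is $q\in\mathcal N_P$ with $\sup_P|u-q|\le2h_{i+1}$, because $\|u\|_\infty\le CN^3$. Every high child of $P$ then satisfies (A.1). Consequently,

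$$n_{i+1}\le60\ell^2n_i+CR^2\ell^2K^6.$$

The number of generations is bounded, and $K$ exceeds every fixed power of $\ell$ for large $N$. Hence $n_i\le K^7R^2$ for all $i\le I$.

Given $h\ge N^{-3}$, let $i\ge0$ be the smallest index with $h_{i+1}<h$. Either $i=0$ or $h\le h_i$. In both cases the high squares of generation $i$ cover $\{g\ge\max g-h\}$. Their total area is at most

$$K^9R^2\rho_{i+1}^2\le K^9R^2(5\ell h/c_0)^{2/\nu}\le K^{10}R^2h^{2/\nu}.\qquad\square$$

### *Proof of Lemma 4.3*

Let $\mu=\nu-\kappa>1$. With the required probability, Lemma 4.2 applies and $\|f\|_{C^\mu}\le\ell$. Put $g=f+Uw$ and $R=1+\|Uw\|_{H^{1+\nu}}\le C(1+\|w\|)$. Then $\|g\|_{C^\mu}\le G:=C\ell R$. Since $\|\Phi(g)\|_1\le1$, only the total variation needs an estimate. Let $h=\max g$.

If $h<\varepsilon=N^{-3}$, then $\{g>0\}\subset\{g\ge h-\varepsilon\}$. Lemma 4.2 gives

$$\operatorname{TV}(\Phi(g))\le\varepsilon^{-1}G\,N^\kappa R^2\varepsilon^{2/\nu}\le N^\kappa R^2G.$$

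If $h\ge N^{-3}$, then (T5) and Lemma 4.2 give

$$\operatorname{TV}(\Phi(g))\le6(G/h)^{2/\mu}|\{g>0\}|\le6N^\kappa R^2G^2h^{2/\nu-2/\mu}\le6N^{7\kappa}R^2G^2.$$

In both cases $\|\Phi(g)\|_{BV}\le N^{8\kappa}(1+\|w\|)^4$. $\square$

### *Proof of Lemma 4.4*

Assume $\mu=\nu-\kappa>1$ and $9\kappa<2-\nu$, and put $\Lambda=N^{3\kappa}$. For a power of two $M\le N$, set

$$\rho=\frac1{64M},\qquad h=\frac{c_0\rho^\nu}{\ell^2}.$$

*Step 1: Single caps occur often enough.* Let $\bar f$ be the spatial mean of $f$. Let $E$ be the event that

1. the set $\{f\ge\max f-h\}$ has diameter at most $2\rho$ in the maximum metric;
2. $\|f-\bar f\|_{C^\mu}\le C_1$;
3. $h/2\le\max f\le h$.

This event is invariant under translations of $f$.

If the first condition fails, two disjoint dyadic squares of side $\rho$ meet the set in question. Independently of $f$, mark each dyadic square of side $\rho$ with probability $1/2$, and retain the marked squares with no marked neighbor. The retained squares are disjoint. Any two given disjoint squares are both retained with probability at least $2^{-18}$. Lemma 4.1, applied to the retained family, shows that the first condition fails with probability at most $3\cdot2^{18}/\ell$.

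For large $C_1$ and $N$, the first two conditions thus hold with probability at least $1/2$. They depend only on $f-\bar f$, which is independent of the nondegenerate normal variable $\bar f$. The third condition then requires $\bar f$ to lie in an interval of length $h/2$ within a fixed bounded set. Therefore

$$\mathbb P(E)\ge ch\ge c\ell^{-2}N^{-\nu}. \tag{A.2}$$

On $E$, the support of $f_+$ has diameter at most $2\rho$, so $\|f_+\|\le4h\rho$. Also $\varepsilon\le h\rho$, since $\nu<2$. As $\|f\|_{C^\mu}\le C$ on $E$, (T5) gives

$$\|f_+\|_1\ge ch^{1+2/\mu}\ge c\,\ell^{-4}N^{-2\kappa}h\rho^2.$$

Define $\tilde\phi=f_+/\|f_+\|_1$ on $E$, and $\tilde\phi=0$ otherwise. These bounds show that

$$\tilde\phi=\lambda\Phi(f)\quad\text{with }0\le\lambda\le\Lambda/\rho,\qquad\|\tilde\phi\|^2\le\|\tilde\phi\|_\infty\le\Lambda\rho^{-2}. \tag{A.3}$$

*Step 2: The caps form an approximate identity.* Define $\tilde\phi_j$ and $\lambda_j$ from $f_j$ in the same way, and set

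$$Sq=\frac{\mathbb E[\langle q,\tilde\phi\rangle\tilde\phi]}{\mathbb P(E)},\qquad\hat Sq=\frac1{k\,\mathbb P(E)}\sum_{j=1}^k\langle q,\tilde\phi_j\rangle\tilde\phi_j.$$

By stationarity, $S$ is convolution with a probability density supported in $[-2\rho,2\rho]^2$. In particular, $S1=1$ and $S\Pi_M\subset\Pi_M$. For $q\in\Pi_M$, Bernstein's inequality gives

$$\|q-Sq\|_1\le8\pi M\rho\|q\|_1\le\tfrac12\|q\|_1.$$

So $S$ is invertible on $\Pi_M$, and its inverse has norm at most two with respect to $\|\cdot\|_1$.

By independence, (A.2) and (A.3), the Hilbert–Schmidt norm satisfies

$$\mathbb E\|\hat S-S\|_{HS}^2\le\frac{\Lambda^2\rho^{-4}}{k\,\mathbb P(E)}\le\frac{N^6}{k}.$$

Markov's inequality and a union bound over the $1+\log_2N$ values of $M$ show that, with probability at least $1-1/(2N)$,

$$\|\hat S-S\|\le N^4k^{-1/2}\qquad\text{for all }M. \tag{A.4}$$

*Step 3: Decomposition.* Let $x\in\Pi_N$ with $\|x\|_{BV}\le1$. Write $x=\sum_Mx_M$, where $x_1=J_1x$, $x_N=x-J_{N/2}x$, and $x_M=J_Mx-J_{M/2}x$ otherwise. By (T1), $x_M\in\Pi_M$ and $\|x_M\|_1\le C\rho$. Hence $q=S^{-1}x_M$ satisfies $\|q\|_1\le C\rho$ and $\|q\|\le C$. We have

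$$\hat Sq=\sum_jb^M_j\phi_j,\qquad b_j^M=\frac{\lambda_j\langle q,\tilde\phi_j\rangle}{k\,\mathbb P(E)},\qquad\|x_M-\hat Sq\|\le CN^4k^{-1/2}.$$

Using (A.3), (A.4) and $k\ge N^{12}$, we obtain

$$\|b^M\|_{\ell^1}\le\frac\Lambda\rho\langle|q|,\hat S1\rangle\le\frac\Lambda\rho\big(\|q\|_1+N^{-2}\|q\|\big)\le C\Lambda,$$

$$\|b^M\|_{\ell^2}^2\le\|b^M\|_{\ell^1}\|b^M\|_{\ell^\infty}\le\frac{C\Lambda^3\rho^{-2}}{k\,\mathbb P(E)}\le\frac{C\ell^2N^{2+\nu+9\kappa}}{k}.$$

Now sum over $M$. Since $2+\nu+9\kappa<4$, the vector $b=\sum_Mb^M$ has the stated properties, with $N^{4\kappa}$ in the first bound. $\square$

### *Proof of Theorem 4.1*

Since $k\le N^D$, with probability at least $1-1/N$ the conclusion of Lemma 4.4 holds and that of Lemma 4.3 holds for every $f_j$. The rest of the proof is deterministic. Put

$$r_t=y^\delta-Ax_t,\qquad d_t=\int_0^tA^*r_s\,ds,\qquad\phi_j^t=\Phi(f_j+UF_j(W_t)).$$

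We have $x_0=0$ and $\frac d{dt}\|r_t\|^2=-2\|\dot\Theta_t\|^2$. Thus, for $t\le N$,

$$\|r_t\|\le\ell,\qquad\int_0^t\|\dot\Theta_s\|^2ds\le\ell^2,\qquad\|\Theta_t-\Theta_0\|\le\ell\sqrt N. \tag{A.5}$$

*Step 1: An energy inequality.* The outer weights satisfy

$$\dot v_j=\gamma_j\langle r_t,A\phi_j^t\rangle,\qquad\dot\gamma_j=v_j\langle r_t,A\phi_j^t\rangle. \tag{A.6}$$

For any $x\in X$ we have $Ax_t=Ax+(y^\delta-Ax)-r_t$, and so

$$\frac d{dt}\|v\|^2=2\langle r_t,Ax_t\rangle\le2\langle r_t,Ax\rangle+\|y^\delta-Ax\|^2-\|r_t\|^2.$$

Integration by parts gives $\int_0^t\|r_s\|^2ds=t\|r_t\|^2+2\int_0^ts\|\dot\Theta_s\|^2ds$. With

$$B_t=\|v(t)\|^2+2\int_0^ts\|\dot\Theta_s\|^2ds,$$

we conclude that

$$t\|r_t\|^2+B_t\le t\|y^\delta-Ax\|^2+2\langle d_t,x\rangle. \tag{A.7}$$

*Step 2: The integrated residual.* The solution of (A.6) is

$$v_j=\gamma_0\sinh\eta_j,\qquad\gamma_j=\gamma_0\cosh\eta_j,\qquad\eta_j=\int_0^t\langle r_s,A\phi_j^s\rangle\,ds.$$

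By (3.3) and (A.5), $|\eta_j|\le C\ell$ for every $j$.

The map $\Phi:X\to X$ is Lipschitz with constant $\varepsilon^{-1}$, and $\|U\|\le1$. Minkowski's inequality, (3.2) and (A.5) therefore give

$$\Big(\sum_j|\langle d_t,\phi_j\rangle-\eta_j|^2\Big)^{1/2}\le\frac\ell\varepsilon\int_0^t\|F(W_s)\|\,ds\le C\ell^{L+1}N^{4+L/2}.$$

Let $x\in\Pi_N$ with $\|x\|_{BV}\le1$, and use its representation from Lemma 4.4. Since $k^{-1/2}\le N^{-6-L/2}$ and $\|d_t\|\le\ell N$,

$$\langle d_t,x\rangle\le C\ell\|b\|_{\ell^1}+C\ell^{L+1}N^{4+L/2}\|b\|_{\ell^2}+\ell N\|e\|\le C\ell N^\kappa+C\ell^{L+1}.$$

By homogeneity,

$$2\langle d_t,x\rangle\le N^{2\kappa}\|x\|_{BV}\qquad\text{for all }x\in\Pi_N. \tag{A.8}$$

*Step 3: The variation of the output.* Since $\gamma_j^2=\gamma_0^2+v_j^2$ and $k\gamma_0^2\le1$,

$$\sum_j|v_j\gamma_j|\le\sum_j\gamma_j^2\le1+B_t.$$

The Cauchy–Schwarz inequality with weight $1+s$ gives

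$$\|W_t-W_0\|^2\le\log(1+t)\int_0^t(1+s)\|\dot\Theta_s\|^2ds\le C\ell^3(1+B_t).$$

Lemma 4.3 applies to each trained channel. Together with (3.2), it yields

$$\|x_t\|_{BV}\le(1+B_t)\,N^\kappa(1+\|F(W_t)\|)^4\le N^{2\kappa}(1+B_t)^{2L+1}.$$

Hence $N^{-2\kappa}\|x_t\|_{BV}^\theta\le1+B_t$. Insert this and (A.8) into (A.7), and divide by $t$. $\square$

### *Proof of Theorem 4.2*

Put $x=J_Nx^\dagger$. Then $\|x\|_{BV}\le R_0$, and $w=x-x^\dagger$ satisfies $\|w\|_1\le C/N$. Under the first alternative in the theorem, use $\|w\|^2\le\|w\|_1\|w\|_\infty$. Under the second, use $\|w\|_{4/3}^2\le\|w\|_1\|w\|$. In both cases,

$$\|A(x-x^\dagger)\|\le CN^{-1/2}\le C\delta^{3/2}. \tag{A.9}$$

For small $\delta$ we also have $\|y^\delta\|\le C\le\log N$. Apply Theorem 4.1 with $\kappa\theta/(4D)$ in place of $\kappa$, and put $\Lambda=\delta^{-\kappa\theta/4}$. For $0\le t\le N$ we obtain

$$t\|Ax_t-y^\delta\|^2+\Lambda^{-1}\|x_t\|_{BV}^\theta\le t\|Ax-y^\delta\|^2+C\Lambda. \tag{A.10}$$

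(a) If $\hat t=0$, then $\hat x=0$ and (1.2) is immediate. Otherwise let $\tau_1=(1+\tau)/2$. By (A.9), $\|Ax-y^\delta\|\le\tau_1\delta$ for small $\delta$. For $t\le\min(\hat t,N)$ the residual is at least $\tau\delta$, so

$$(\tau^2-\tau_1^2)\delta^2t+\Lambda^{-1}\|x_t\|_{BV}^\theta\le C\Lambda.$$

It follows that $\hat t\le C\Lambda\delta^{-2}\le\delta^{-2-\kappa}<N$ and $\|\hat x\|_{BV}\le C\delta^{-\kappa/2}$. Moreover, $\|A(\hat x-x^\dagger)\|\le(\tau+1)\delta$. This proves (1.2).

(b) For $w\in BV$, apply (4.2) to $\pm w/(2+\|w\|_{BV})$. This gives

$$2|\langle\zeta,Aw\rangle|\le\tfrac12\|Aw\|^2+(2+\|w\|_{BV})\delta^2.$$

Put $m(t)=2+\|x_t-x^\dagger\|_{BV}$. Expand both residuals in (A.10) and cancel $t\|\zeta\|^2$. The last inequality and (A.9) then yield, for $t\le\hat t$,

$$\frac t2\|A(x_t-x^\dagger)\|^2+\Lambda^{-1}m(t)^\theta\le C\Lambda+t\delta^2m(t). \tag{A.11}$$

The function $m$ is continuous by Lemma 3.1, and $m(0)<\delta^{-\kappa}$. If $m(t)=\delta^{-\kappa}$ for some $t\le\hat t$, then (A.11) gives $\Lambda^3\le C\Lambda+1$, which is false for small $\delta$. Therefore $m(\hat t)<\delta^{-\kappa}$. A second use of (A.11) gives

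$$\|A(\hat x-x^\dagger)\|^2\le C\Lambda\delta^{2-\kappa}\le\delta^{2-2\kappa}.$$

This proves (1.2).

In both cases, $\delta^\kappa(\hat x-x^\dagger)$ is admissible in the definition of $\omega(\delta)$, and (4.3) follows. $\square$

### *Proof of Theorem 4.3*

(i) By Hölder's inequality it suffices to take $p=(2+2a)/(1+2a)$. Let $\|x\|_{BV}\le1$ and $\|Ax\|\le\delta$. Write $\chi x=\sum_Mu_M$ for a smooth Littlewood–Paley decomposition, indexed by powers of two. Then

$$\|u_M\|_1\le CM^{-1},\qquad\|u_M\|\le C\min(1,\delta M^a).$$

Interpolation gives

$$\|u_M\|_p\le\|u_M\|_1^{a/(1+a)}\|u_M\|^{1/(1+a)}\le C\min(M^{-a},\delta)^{1/(1+a)}.$$

Summing over $M$, we get $\omega(\delta)\le C\delta^{1/(1+a)}\log(1/\delta)$ for the seminorm $\|\chi\,\cdot\|_p$. Now apply (4.3) with a smaller $\kappa$.

(ii) Fix an integer $m\ge a$ and a nonzero function $\psi=\partial_1^m\psi_0$ with $\psi_0\in C_c^\infty((0,1)^2)$. For a large integer $M$, choose $n\asymp M^2$ translates $\psi_i$ of $\psi(M\cdot)$ with disjoint supports in a square on which $\chi=1$. For any choice of signs, $x=\sum_{i=1}^n\pm\psi_i$ satisfies $\|x\|_q\asymp1$ for $1\le q\le\infty$, and

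$$\|x\|_{BV}\le CM,\qquad\|Ax\|\le CM^{-a}.$$

The last bound follows by interpolating between $\|x\|\le C$ and $\|x\|_{H^{-m}}\le CM^{-m}$. For $M\asymp\delta^{-1/(1+a)}$ and small $c$, both $\pm cx/M$ belong to $\mathcal K$ and are compatible with zero data. This proves (ii).

(iii) Let $\mathcal E$ be the worst-case error of $T$, and put

$$\beta=\frac1n\sum_{i=1}^n\frac{\langle TA\psi_i,\psi_i\rangle}{\|\psi_i\|^2}.$$

Let $x=\sum_{i\in I}\pm\psi_i$, with independent uniform signs and a uniformly chosen index set $I$ of prescribed size. Then $\|x\|$ is deterministic and

$$\mathbb E\langle TAx,x\rangle=\beta\|x\|^2. \tag{A.12}$$

First take $|I|=n$. The data $c\delta M^aAx$ are admissible for $x^\dagger=0$. Hence $\|\chi TAx\|_p\le C\mathcal E/(\delta M^a)$, and (A.12) gives $\beta\le C\mathcal E/(\delta M^a)$.

Next take $|I|=M$. Now $cx\in\mathcal K$, $\|x\|^2\asymp M^{-1}$ and $\|x\|_{p'}\le CM^{-1/p'}$. Exact data give $\|\chi(x-TAx)\|_p\le C\mathcal E$. By (A.12) and Hölder's inequality, $1-\beta\le C\mathcal EM^{1/p}$.

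Adding the two bounds yields

$$1\le C\mathcal E\big(\delta^{-1}M^{-a}+M^{1/p}\big).$$

The choice $M\asymp\delta^{-p/(1+ap)}$ completes the proof. $\square$

### *Proof of Theorem 4.4*

Use the orthonormal Haar basis of the range of $A$. By the Poincaré–Sobolev inequality, which is scale invariant in two dimensions, the coefficient of $x$ for a wavelet on a square $Q$ is at most $C$ times the variation of $x$ in the interior of $Q$. The coefficients of $Ax$ therefore have $\ell^1$ norm at most $C\|x\|_{BV}\log n$.

The $n^2$ coefficients of $\zeta$ are independent centered normal variables with variance $n^{-2}$. With probability at least $1-1/n$, they are all bounded by $3n^{-1}\sqrt{\log n}$, and $\|\zeta\|\le2$. On this event,

$$2\langle\zeta,Ax\rangle\le Cn^{-1}(\log n)^{3/2}\le\delta^2\qquad\text{whenever }\|x\|_{BV}\le1.$$

Thus Theorem 4.2(b) applies with $R_0=2$. Its failure probability is at most $\delta^3\le1/n$, and (1.2) gives the upper bound.

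For the lower bound, let $T$ be linear with worst-case root mean square error $\mathcal E$. Define $\beta$ as in the previous proof, now using the indicators $\psi_i$ of all $M^2$ dyadic squares of side $1/M$, where $M\le n$. For $x^\dagger=0$,

$$\mathcal E^2\ge\mathbb E\|T\zeta\|^2=n^{-2}\|TA\|_{HS}^2\ge n^{-2}M^2\beta^2.$$

The bias of $T$ on $\mathcal K$ is at most $\mathcal E$. The argument with $|I|=M$ and $p=2$ therefore gives $1-\beta\le C\mathcal EM^{1/2}$. Hence $1\le C\mathcal E(n/M+M^{1/2})$, and the choice $M\asymp n^{2/3}$ yields $\mathcal E\ge cn^{-1/3}$. $\square$
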